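# TRADE-OFF CURVES AND THE LIMITS OF WEAK DUALITY IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

One ratio of a multiobjective fractional program is minimized over a compact convex set, while strictly feasible bounds on the other ratios move along a segment. For an unrestricted finite number of convex-concave ratios, the resulting optimal value functions are shown to be exactly the primitives of functions of finite $q$-variation, $q<\infty$. Pseudoconvex objectives with nonvanishing Hölder continuous gradients give no further functions. With $k$ convex-concave ratios, weak duality can be sharpened at almost every point of the segment to an affine bound with error exponent $1+\beta$, for every $0<\beta<1/(2k-2)$. An example shows that this is impossible when $Ck^{-1/3}\le\beta\le1$, where $C$ is an absolute constant.

**Keywords.** Multiobjective programming, fractional programming, Mond-Weir duality, pseudoconvexity, $q$-variation.

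## 1. Introduction

Gulati and Ahmad (1998), continuing the work of Egudo (1989) and Mukherjee (1991), studied the problem

$$(VFP)\quad \text{Minimize } F(x)=\left[\frac{f_1(x)}{h_1(x)},\ldots,\frac{f_k(x)}{h_k(x)}\right]\quad\text{subject to } x\in X=\{x\in R^n:g(x)\le0\},$$

together with the Mond-Weir type dual

$$
\begin{aligned}
(VMD)\quad&\text{Maximize } v=(v_1,\ldots,v_k)\\
&\text{subject to }\nabla\Big(\sum_j u_j(f_j-v_jh_j)+\sum_i w_ig_i\Big)(y)=0,\\
&\qquad f_j(y)-v_jh_j(y)\ge0\ \text{ for all } j,\qquad \sum_i w_ig_i(y)\ge0,\\
&\qquad (u,w)\ge0,\quad (u,w)\ne0,\quad v_j\ge0\text{ if }h_j\text{ is nonlinear}.
\end{aligned}
$$

Their weak duality theorems say that, under convexity or pseudoconvexity hypotheses, no primal value dominates a dual value. Later duals, such as those of Boţ, Chares and Wanka (2006) and Chen et al. (2024), also lead to order relations of this kind.

In the convex problem with all $h_j=1$ much more is true, since the multiplier $u$ gives an affine bound on all primal values. We ask how much of this stronger conclusion survives when the denominators are present, and we study the question along segments of objective bounds.

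Throughout, $k\ge2$, the set $X$ is nonempty, compact and convex, and $f_j,h_j$ are continuous with $h_j>0$ on $X$. Vector inequalities are componentwise.

**Definition 1.** Problem (VFP) is *convex-concave* if every $f_j$ is convex and, for each $j$, either $h_j$ is affine, or $h_j$ is concave and $f_j\ge0$ on $X$.

**Definition 2.** Let $v_j(t)=c_j+td_j$ for $j<k$ and $t\in[0,1]$. Suppose that for each $t$ some $x\in X$ satisfies $F_j(x)<v_j(t)$ for all $j<k$. Then

$$\theta(t)=\min\{F_k(x):x\in X,\ F_j(x)\le v_j(t)\text{ for all }j<k\}\tag{1}$$

is called a *trade-off curve* of (VFP). We put $v_k(t)=\theta(t)$.

**Definition 3.** For $\varphi:[0,1]\to R$ and $q\ge1$, let $V(t)$ be the supremum of $\sum_i|\varphi(t_{i+1})-\varphi(t_i)|^q$ over all partitions of $[0,t]$. The function $\varphi$ has *finite $q$-variation* if $V(1)<\infty$. We write $\theta\in\mathcal W_q$ if $\theta(t)=\theta(0)+\int_0^t\varphi$ for such a $\varphi$.

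Our main result, contained in Theorems 1 and 3, is the following.

> *A function is a trade-off curve of some convex-concave (VFP) if and only if it belongs to $\mathcal W_q$ for some $q<\infty$. With $k$ ratios every trade-off curve lies in $\mathcal W_q$ for all $q>2k-2$, and $O(q^3)$ ratios realize every member of $\mathcal W_q$.*

Theorem 2 concerns the componentwise pseudoconvexity used in Theorem 2(a) of Gulati and Ahmad. It yields no new curves if the gradients are Hölder continuous and do not vanish on $X$. Corollaries 1 and 2 give the sharper weak duality relation and the example that limits it. In particular, no error exponent greater than one is valid for all $k$.

The closest earlier results known to us are two. Milgrom and Segal (2002) obtained absolute continuity, one-sided derivatives and an envelope formula for the values of parametric saddle point problems. Ashkenazi-Golan, Solan and Zseleva (2019) characterized the values of finite games whose payoffs are polynomial in a parameter. Neither gives the variation bound or the converse proved here. The sources of the techniques we use are given in Remarks 1 and 2.

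We shall repeatedly use one estimate. In Definition 3, $|\varphi(t)-\varphi(s)|^q\le|V(t)-V(s)|$ and $V$ is nondecreasing. Integration therefore gives

$$|\theta(t)-\theta(s)-\varphi(s)(t-s)|\le|t-s|\,|V(t)-V(s)|^{1/q}.\tag{2}$$

## 2. Sharpened Weak Duality Theorems

The first lemma requires no continuity or measurability of the map $z$.

**Lemma 1.** Let $z$ map $[0,1]$ into a bounded set $Z\subset R^D$. Let $\kappa$ be Hölder continuous of order $\alpha\in(0,1]$ on $Z\times Z$, and put $K(t,s)=\kappa(z(t),z(s))$. Suppose that

$$\theta(t)-\theta(s)\ge K(t,s)(t-s)\quad\text{for all }s,t\in[0,1].\tag{3}$$

Then $\varphi(t)=K(t,t)$ has finite $q$-variation for every $q>D/\alpha$, and $\theta$ is a primitive of $\varphi$.

**Proof.** Write $\sigma(s,t)=(\theta(t)-\theta(s))/(t-s)$. Applying (3) in both orders gives

$$K(t,s)\le\sigma(s,t)\le K(s,t)\qquad(s<t).\tag{4}$$

Since $K$ is bounded, $\theta$ is Lipschitz.

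For $0<\delta\le1$, divide $Z$ into at most $C\delta^{-D/\alpha}$ cells so that $\kappa$ oscillates by at most $\delta$ on each product of two cells. By the cell of $t$ we mean the cell containing $z(t)$.

Fix a partition of $[0,1]$, and let $s<t$ be consecutive points of it. Suppose that $s$ is not the last partition point in its cell, and that $t$ is not the first in its cell. We claim that

$$|\varphi(t)-\varphi(s)|\le4\delta.\tag{5}$$

This is clear if the two cells coincide. Otherwise there are points $t'<s<t<s'$, with $t'$ in the cell of $t$ and $s'$ in the cell of $s$. Put $A=K(t,s)$ and $B=K(s,t)$. By (4),

$$\sigma(s,t)\in[A,B],\qquad \sigma(t',s),\ \sigma(t,s')\in[B-\delta,A+\delta].$$

Hence $0\le B-A\le2\delta$, and all three slopes are within $\delta$ of $(A+B)/2$. So are their convex combinations $\sigma(t',t)$ and $\sigma(s,s')$. By (4) again, these last two slopes are within $\delta$ of $\varphi(t)$ and $\varphi(s)$ respectively. This proves (5).

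Each cell has at most one first and one last partition point. Thus at most $2C\delta^{-D/\alpha}$ increments of $\varphi$ exceed $4\delta$ in absolute value. As $\varphi$ is bounded, summation over $\delta=1,\frac12,\frac14,\ldots$ bounds the sum of their $q$th powers for $q>D/\alpha$, independently of the partition.

Finally, the graph of $z$ has at most countably many isolated points. For every other point $(s,z(s))$ there are $t_i\to s$, $t_i\ne s$, with $z(t_i)\to z(s)$. Then $\sigma(s,t_i)\to\varphi(s)$ by (4). Therefore $\theta'=\varphi$ almost everywhere. □

**Theorem 1.** Every trade-off curve of a convex-concave (VFP) with $k$ ratios belongs to $\mathcal W_q$ for all $q>2k-2$.

**Proof.** If $h_j$ is not affine, then $F_j\ge0$ on $X$, and so $v_j(s)\ge0$. Hence all the functions $f_j-v_j(s)h_j$ are convex on $X$. By (1) they are never simultaneously negative there. The generalized Gordan theorem (Mangasarian, 1969) gives $u(s)\ge0$, $u(s)\ne0$, with

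$$\sum_{j=1}^k u_j(s)h_j(x)\big(F_j(x)-v_j(s)\big)\ge0\quad\text{for all }x\in X.\tag{6}$$

The function $s\mapsto\min_{x\in X}\max_{j<k}(F_j(x)-v_j(s))$ is continuous and negative on $[0,1]$, so it is bounded away from zero. Insert a minimizer of this expression in (6). The $h_j$ lie between positive constants, and $F_k$ and $\theta$ are bounded. Hence

$$\sum_{j<k}u_j(s)\le Cu_k(s)$$

with $C$ independent of $s$. We may therefore take $u_k(s)=1$, and then $u(s)$ is bounded.

Let $x(t)$ solve (1), and put $\eta_j(t)=h_j(x(t))/h_k(x(t))$ for $j<k$. Substituting $x(t)$ in (6) and using $F_j(x(t))\le v_j(t)$, we obtain (3) with

$$K(t,s)=-\sum_{j<k}d_j\,\eta_j(t)\,u_j(s).\tag{7}$$

Lemma 1 now applies with $z=(\eta_j,u_j)_{j<k}$, $D=2k-2$ and $\alpha=1$. □

A sum of pseudoconvex functions need not be pseudoconvex, so (6) is unavailable for pseudoconvex objectives. The next lemma provides a substitute for the denominators.

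**Lemma 2.** Let $\Phi$ be pseudoconvex on an open convex set $U\supset X$. Suppose that $\nabla\Phi$ is Hölder continuous on $U$ and does not vanish on $X$. Then there is a positive Hölder continuous function $p$ on $X\times X$ such that

$$\Phi(x)-\Phi(y)\ge p(x,y)\,\nabla\Phi(y)(x-y).\tag{8}$$

**Proof.** By a finite Lipschitz partition of unity, it suffices to construct $p$ near each pair $(x_0,y_0)$. Put $\Delta=\Phi(x)-\Phi(y)$ and $\gamma=\nabla\Phi(y)(x-y)$. Pseudoconvexity gives $\gamma\ge0\Rightarrow\Delta\ge0$. It also implies quasiconvexity, so $\gamma>0\Rightarrow\Delta>0$. Thus, if $(\Delta,\gamma)\ne(0,0)$ at $(x_0,y_0)$, some positive constant $p$ satisfies (8) strictly at that pair, and hence nearby.

Now let $\Delta=\gamma=0$ at $(x_0,y_0)$, and let $e$ be the vector $\nabla\Phi(y_0)$. The point $x_0$ minimizes $\Phi$ on $\{x\in U:e\cdot(x-y_0)\ge0\}$. Its nonzero gradient $\nabla\Phi(x_0)$ is therefore a positive multiple of $e$.

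For $(x,y)$ near $(x_0,y_0)$ put $r=\gamma/(\nabla\Phi(y)e)$. Then $x-re\in U$ and $\nabla\Phi(y)(x-re-y)=0$, so $\Phi(x-re)\ge\Phi(y)$. Consequently

$$\Delta\ge\Phi(x)-\Phi(x-re)=p(x,y)\gamma,\qquad p(x,y)=\frac{\int_0^1\nabla\Phi(x-\tau re)e\,d\tau}{\nabla\Phi(y)e}.$$

This $p$ is positive and Hölder continuous near $(x_0,y_0)$. □

**Theorem 2.** If every $F_j$ satisfies the hypotheses of Lemma 2, then every trade-off curve of (VFP) belongs to $\mathcal W_q$ for some $q<\infty$.

**Proof.** Let $x(s)$ solve (1), and let $J=\{j:F_j(x(s))=v_j(s)\}$, so that $k\in J$. By optimality, no $x\in X$ satisfies $\nabla F_j(x(s))(x-x(s))<0$ for all $j\in J$. The generalized Gordan theorem gives a nonzero $u(s)\ge0$, supported on $J$, such that

$$\sum_j u_j(s)\nabla F_j(x(s))(x-x(s))\ge0\quad\text{for all }x\in X.$$

With $p_j$ from Lemma 2, this implies

$$\sum_j\frac{u_j(s)}{p_j(x,x(s))}\big(F_j(x)-v_j(s)\big)\ge0\quad\text{for all }x\in X.$$

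As after (6), we may take $u_k(s)=1$ with $u(s)$ bounded. Setting $x=x(t)$ gives (3) with

$$K(t,s)=-\sum_{j<k}d_ju_j(s)\frac{p_k(x(t),x(s))}{p_j(x(t),x(s))}.$$

Apply Lemma 1 with $z(t)=(x(t),u(t))$. □

**Remark 1.** Factors such as $p$ occur, without the Hölder estimate, in Chew and Choo (1984) and Jeyakumar and Mond (1992). The identity $\theta'=\varphi$ in Lemma 1 is an envelope formula of the kind proved by Milgrom and Segal (2002).

Continuity of the gradients is not enough in Theorem 2. Take any $C^1$ function $\theta$ on $R$ with $\theta'<0$, and let $X=[-1,1]$, $F_1(x)=x$, $F_2=\theta$ and $v_1(t)=t$. Both objectives are pseudoconvex, and the trade-off curve is $\theta$ on $[0,1]$. Its derivative may have infinite $q$-variation for every $q$.

**Corollary 1.** Let $\theta$ be a trade-off curve of a convex-concave (VFP), and let $0<\beta<1/(2k-2)$. Let $\varphi(s)=K(s,s)$, with $K$ given by (7). For almost every $s$ there is $C_s<\infty$ such that

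$$F_k(x)\ge v_k(s)+\varphi(s)(t-s)-C_s|t-s|^{1+\beta}\tag{9}$$

whenever $t\in[0,1]$, $x\in X$ and $F_j(x)\le v_j(t)$ for all $j<k$.

**Proof.** Take $q=1/\beta$. The bounded monotone function $V$ has a finite derivative at almost every $s$. At such a point, $|V(t)-V(s)|/|t-s|$ is bounded in $t$. Now use (2) and $F_k(x)\ge\theta(t)$. □

## 3. Converse Theorem and Example

We construct a kernel of finite rank that has the sign of $t-s$ and is much larger than $|t-s|$ near the diagonal. In this section $C_1,C_2,C_3$ are absolute constants.

**Lemma 3.** Let $B\ge2$ be an integer, and put $\omega(\tau)=\min(1,B\tau)$ for $\tau\ge0$. There is a real sine polynomial $\psi$, with at most $C_1(\log B)^3$ terms, such that

(i) $|\psi|\le13$;

(ii) $|\psi(\sigma+\tau)-\psi(\sigma)|\le52\,\omega(\tau)$ for all real $\sigma$ and all $\tau\ge0$;

(iii) $\psi(\tau)\ge\omega(\tau)$ for $0\le\tau\le1$.

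**Proof.** Put $\lambda=1-1/B$ and

$$\psi_0(\tau)=\sum_{\nu\ge1}\frac{\lambda^\nu}{\nu}\sin\nu\tau=\arctan\frac{\lambda\sin\tau}{1-\lambda\cos\tau}.$$

On $[0,1]$ the numerator is at least $2\tau/5$, and the denominator is at most $2\max(1/B,\tau)$. Hence $\psi_0\ge\arctan(\omega/5)\ge\omega/6$ there.

Let $\psi_1$ consist of the terms with $\nu\le4B$. For $\tau\ge0$, the omitted terms have total absolute value at most

$$\min(\tau,1/B)\,B\lambda^{4B}\le e^{-4}\omega(\tau).$$

Thus $|\psi_1|\le1.6$ everywhere, and $\psi_1\ge\omega/7$ on $[0,1]$.

Let $S=\sum_{\nu\le4B}\lambda^\nu/\nu\le\log B$. Draw $\nu_1,\ldots,\nu_R$ independently from $\{1,\ldots,4B\}$ with probabilities $\lambda^\nu/(\nu S)$, and put

$$\psi_2(\tau)=\frac SR\sum_{i=1}^R\sin\nu_i\tau,\qquad E=\psi_2-\psi_1.$$

By Hoeffding's inequality, the probability that $|E|>1/500$ at one or more of $32B$ equally spaced points of the circle is at most

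$$64B\exp\big(-R/(500000\,S^2)\big).$$

This is less than one for some $R\le C_1(\log B)^3$. Fix a draw for which $|E|\le1/500$ at all these points.

Bernstein's inequality for trigonometric polynomials gives $\|E'\|_\infty\le4B\|E\|_\infty$. Therefore $\|E\|_\infty\le1/500+(\pi/8)\|E\|_\infty$, whence $\|E\|_\infty\le1/250$. Since $E(0)=0$, we also have $|E(\tau)|\le4\omega(\tau)/250$. It follows that $\psi_2\ge\omega/8$ on $[0,1]$.

The polynomial $\psi=8\psi_2$ satisfies (i) and (iii). Bernstein's inequality gives $|\psi'|\le52B$, and (ii) follows. □

**Lemma 4.** For $0<\beta\le1$ there is a kernel $G(t,s)=\sum_{i=1}^r a_i(t)b_i(s)$ on $[0,1]^2$, with continuous real factors and $r\le C_2\beta^{-3}$, such that

$$G(t,s)(t-s)\ge|t-s|^{1+\beta}.\tag{10}$$

**Proof.** Let $\rho=2^{-8}$ and $B=\lceil2^{16/\beta}\rceil$, and take $\psi$ from Lemma 3. Define

$$A(t,s)=\sum_{i,l\ge0}\rho^{i+l}\psi(B^it-B^ls),\qquad \Lambda(t)=\sum_{i>l\ge0}\rho^{i+l}\psi\big((B^i-B^l)t\big),$$

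$$G(t,s)=4\big[A(t,s)-\Lambda(t)+\Lambda(s)\big].$$

These series converge absolutely and uniformly. A term $\sin\nu\tau$ of $\psi$ contributes to $A$ a multiple of $P(\nu t)Q(\nu s)-Q(\nu t)P(\nu s)$, where

$$P(t)=\sum_{i\ge0}\rho^i\sin B^it,\qquad Q(t)=\sum_{i\ge0}\rho^i\cos B^it.$$

So $G$ has the required form, with $r\le2C_1(\log B)^3+2\le C_2\beta^{-3}$.

As $\psi$ is odd, $G(t,s)=-G(s,t)$. We may therefore assume $\tau=t-s>0$. Grouping the terms by their smaller index gives

$$\tfrac14G(t,s)=\sum_{l\ge0}\rho^{2l}\big[\psi(B^l\tau)+E_l\big],\tag{11}$$

where

$$E_l=\sum_{i>l}\rho^{i-l}\Big\{\big[\psi(B^it-B^ls)-\psi(B^it-B^lt)\big]+\big[\psi(B^lt-B^is)-\psi(B^ls-B^is)\big]\Big\}.$$

In each of the two differences, the arguments differ by $B^l\tau$. By (ii),

$$|E_l|\le\tfrac{104}{255}\,\omega(B^l\tau)\le\tfrac12\,\omega(B^l\tau).$$

Let $N\ge0$ be the largest integer with $B^N\tau\le1$. Then $\omega(B^N\tau)=1$. By (iii), the bracket in (11) is nonnegative for $l<N$ and is at least $1/2$ for $l=N$. By (i), it is at least $-14$ for $l>N$. Hence

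$$G(t,s)\ge4\rho^{2N}\Big(\frac12-\frac{14\rho^2}{1-\rho^2}\Big)\ge\rho^{2N}\ge B^{-\beta N}\ge\tau^\beta.\qquad\square$$

**Remark 2.** Random sampling of the series $\sum\nu^{-1}\sin\nu\tau$ goes back to Bourgain (1984). The same cube of a logarithm occurs in the upper bound of Alon et al. (2013) for the approximate rank of a triangular matrix. Reusing one set of coordinates at widely separated scales is the idea of Assouad (1983). Related multiscale constructions give rough vertical curves in the Heisenberg group (Antonelli and Young, 2024).

The following extension theorem will make the data differentiable.

**Lemma 5** (Azagra and Mudarra, 2017). Let $\Gamma\subset R^n$ be compact, let $f:\Gamma\to R$, and let $T:\Gamma\to R^n$ be continuous. Suppose that $f(x)-f(y)\ge T(y)\cdot(x-y)$ for all $x,y\in\Gamma$, with equality only if $T(x)=T(y)$. Then $f$ has a convex $C^1$ extension to $R^n$ whose gradient on $\Gamma$ is $T$.

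**Theorem 3.** Let $\theta$ be a primitive of a function $\varphi$ of finite $q$-variation. Let $k\ge C_3q^3$ and $0<\varepsilon\le1/2$. Then $\theta$ is a trade-off curve of a problem

$$
\begin{aligned}
&\text{Minimize }\Big[\frac{\xi_1}{\eta_1},\ldots,\frac{\xi_{k-1}}{\eta_{k-1}},\,f(\xi,\eta)\Big]\\
&\text{subject to }-3\le\xi_j\le3,\quad 1-\varepsilon\le\eta_j\le1+\varepsilon\quad(j<k),
\end{aligned}\tag{12}
$$

with $f$ finite and convex. Each $v(t)$ is the value of an efficient solution $x(t)$.

If $\varphi$ is continuous, then $f$ can be chosen of class $C^1$. In that case there is $u(t)>0$ such that $(x(t),u(t),v(t),0)$ is efficient for (VMD).

**Proof.** *Step 1: a strict kernel inequality.* Put

$$\mu(t)=\frac{t+V(t)}{1+V(1)},\qquad c=(1+V(1))^{1/q}.$$

The function $\mu:[0,1]\to[0,1]$ is strictly increasing. Take $G$ from Lemma 4 with $\beta=1/q$, and set

$$K(t,s)=\varphi(s)-2c\,G(\mu(t),\mu(s)).$$

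By (2) and (10), for $t\ne s$,

$$\theta(t)-\theta(s)-K(t,s)(t-s)\ge c\,|t-s|\,|\mu(t)-\mu(s)|^{1/q}>0.\tag{13}$$

For a suitable $C_3$, after adding zero terms if necessary, we can write $K(t,s)=\sum_{i=1}^ra_i(t)b_i(s)$ with bounded factors and $r=k-3\ge2$. If $\varphi$ is continuous, then so is $V$ (Friz and Victoir, 2010, Proposition 5.8), and hence so are the factors.

*Step 2: positive denominators and multipliers.* Rescale the factors so that $\sum_i|a_i(t)|<\varepsilon$ for all $t$, and choose $M>\sup_s\sum_i|b_i(s)|$. Define

$$
\begin{array}{llll}
\eta_j(t)=1+a_j(t),&u_j(s)=M+b_j(s),&d_j=-1&(j\le r),\\[2pt]
\eta_{r+1}(t)=1+\sum_ia_i(t),&u_{r+1}(s)=M,&d_{r+1}=1,\\[2pt]
\eta_{r+2}(t)=1,&u_{r+2}(s)=(r-1)M+\sum_ib_i(s),&d_{r+2}=1.
\end{array}
$$

All these multipliers are positive and bounded, and expansion of the products verifies (7). Put $u_k=1$, and $v_j(t)=td_j$ for $j<k$. The point with all $\xi_j=-3$ and $\eta_j=1$ satisfies these bounds strictly, as Definition 2 requires.

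*Step 3: the last objective.* Let $x(t)$ have coordinates $\xi_j=td_j\eta_j(t)$ and $\eta_j=\eta_j(t)$. It is an interior point of the box in (12). Consider the affine functions

$$\ell_s(\xi,\eta)=\theta(s)-\sum_{j<k}u_j(s)(\xi_j-sd_j\eta_j).$$

By (7) and (13),

$$\ell_s(x(t))=\theta(s)+K(t,s)(t-s)\le\theta(t),\quad\text{with equality exactly when }s=t.\tag{14}$$

Thus $f=\sup_s\ell_s$ is finite and convex, and satisfies

$$f\ge\ell_t,\qquad f(x(t))=\ell_t(x(t))=\theta(t)\quad\text{for all }t.\tag{15}$$

If $\varphi$ is continuous, we choose $f$ differently. The map $t\mapsto x(t)$ is then continuous, and it is injective because $\xi_1/\eta_1=-t$. On its compact image, prescribe the value $\theta(t)$ and the gradient $\nabla\ell_t$ at $x(t)$. By (14), Lemma 5 applies. Its convex $C^1$ extension $f$ again satisfies (15).

*Step 4: primal efficiency.* We have $F(x(t))=v(t)$. If $x\in X$ and $F_j(x)\le td_j$ for all $j<k$, then

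$$f(x)\ge\ell_t(x)=\theta(t)+\sum_{j<k}u_j(t)\,\eta_j\,\big(td_j-F_j(x)\big)\ge\theta(t).$$

Equality throughout forces $F(x)=v(t)$. Hence $\theta$ is the trade-off curve, and $x(t)$ is efficient.

*Step 5: dual efficiency.* Let $f$ be of class $C^1$, and let $g$ consist of the affine constraints in (12). The Lagrangian associated with $(u(t),v(t),0)$ is $f-\ell_t$. By (15) it is stationary at $x(t)$, so $(x(t),u(t),v(t),0)$ is feasible for (VMD).

Let $(y,u',v',w')$ be dual feasible with $v'\ge v(t)$. Its Lagrangian

$$L=\sum_ju'_j(f_j-v'_jh_j)+\sum_iw'_ig_i$$

is convex and stationary at $y$, so $\min L=L(y)\ge0$. Every term of $L(x(t))$ is nonpositive. Therefore $x(t)$ minimizes $L$, and all these terms vanish. This gives $w'=0$ and $u'_j(v'_j-v_j(t))=0$ for all $j$.

Differentiating $L$ in $\xi_j$ at $x(t)$ gives $u'_j=u'_ku_j(t)$. Since $(u',w')\ne0$, we obtain $u'>0$, and so $v'=v(t)$. □

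**Corollary 2.** Let $0<\beta\le1$ and $k\ge8C_3\beta^{-3}$. There is a problem (12) with $C^1$ data and a trade-off curve with the following properties. Every $v(t)$ is an efficient value of both (VFP) and (VMD), with positive multipliers. For almost every $s$, however, relation (9) fails for every choice of the numbers $\varphi(s)$ and $C_s$.

**Proof.** Put $\gamma=\beta/2$, $b=144$ and

$$\theta(t)=\sum_{l\ge0}b^{-l(1+\gamma)}\cos b^lt.$$

Splitting the differentiated series where $b^l|t-s|$ passes one shows that $\theta'$ is Hölder continuous of order $\gamma$. It therefore has finite $(1/\gamma)$-variation, and Theorem 3 applies.

For $s\in(0,1)$, large $N$ and $\tau=\pi b^{-N}$,

$$\theta(s+\tau)+\theta(s-\tau)-2\theta(s)=-2\sum_{l\ge0}b^{-l(1+\gamma)}\cos(b^ls)\,(1-\cos b^l\tau).\tag{16}$$

The terms with $l>N$ vanish. Those with $l<N$ contribute, in absolute value, at most

$$\pi^2b^{-N(1+\gamma)}\sum_{i\ge1}b^{-i(1-\gamma)}\le\frac{\pi^2}{11}\,b^{-N(1+\gamma)}.$$

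For almost every $s$ the sequence $b^Ns$ is equidistributed modulo $2\pi$, so $\cos b^Ns\ge1/2$ for infinitely many $N$. For these $N$, the expression (16) is at most $-b^{-N(1+\gamma)}$.

On the other hand, (9) applied to $x(s+\tau)$ and $x(s-\tau)$ would bound (16) below by $-2C_s\tau^{1+\beta}$. Since $\gamma<\beta$, this is impossible for large $N$. □

**Remark 3.** The class of curves is determined exactly, but the least number of ratios that realizes all of $\mathcal W_q$ is not. Theorem 3 bounds this number by $O(q^3)$. It is at least $1+q/2$. To see this, let $\theta'$ be a continuous zigzag with successive peaks of height $(i\log^2i)^{-1/q}$, $i\ge2$. Then $\theta\in\mathcal W_q$, but $\theta\notin\mathcal W_{q'}$ for $q'<q$, and Theorem 1 applies. We leave open the gap between these linear and cubic bounds, and the corresponding gap between Corollaries 1 and 2.

## 4. Particular Cases

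(a) Let all $h_j=1$ and all $f_j$ be convex. Then the kernel (7) does not depend on $t$, and (3) is the subgradient inequality. Thus $\theta$ is convex, and (9) holds at every $s$ with $C_s=0$. By Theorem 3, affine denominators with values in $[1-\varepsilon,1+\varepsilon]$ already produce all of $\bigcup_q\mathcal W_q$, however small $\varepsilon$ is. The multipliers in that construction grow as $\varepsilon$ decreases.

(b) Let $Y_1,Y_2$ be nonempty compact convex sets in finite-dimensional spaces. Let $A(x,y)$ and $H(x,y)$ be affine in each variable, and consider the value of the game

$$\theta(t)=\min_{x\in Y_1}\max_{y\in Y_2}\big[A(x,y)+tH(x,y)\big],\qquad 0\le t\le1.$$

These functions are also exactly the members of $\bigcup_q\mathcal W_q$.

Indeed, saddle points $(x(t),y(t))$ give (3) with $K(t,s)=H(x(t),y(s))$, and Lemma 1 applies. Conversely, in the notation of Theorem 3, take

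$$Y_1=\{(x,\zeta):x\in X,\ f(x)\le\zeta\le\max_Xf\},$$

and let $Y_2$ be a box containing all the vectors $(u_j(t))_{j<k}$. Use the payoff $\zeta+\sum_{j<k}y_j(\xi_j-td_j\eta_j)$. The strategy $(x(t),\theta(t))$ gives $\theta(t)$ against every $y$. By (15), the strategy $(u_j(t))_{j<k}$ gives at least $\theta(t)$ against every point of $Y_1$. Hence the value is $\theta(t)$.

For comparison, finite games with polynomial payoffs give exactly the continuous piecewise rational functions (Ashkenazi-Golan, Solan and Zseleva, 2019).
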